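# Approximation by Neural Networks with One Hidden Layer and a Prescribed Set of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chui and Li proved that the functions $\sigma(v\cdot x+k)$, $v\in\mathbb Z^s$, $k\in\mathbb Z$, span a dense subspace of $C(K)$ for every continuous sigmoidal $\sigma$. We determine all locally finite sets $V$ that can replace $\mathbb Z^s$. They are the sets whose directions at infinity lie in the zero set of no nonzero homogeneous polynomial. We also find the exact condition on $V$ when $\sigma$ approaches its limits at a prescribed rate. For $V\subset\mathbb Z^s$, a single condition characterizes density for all monotone sigmoidal functions, for the ramp function, and for each power of the ReLU. The admissible sets of thresholds are determined as well.

## 1. Introduction

Cybenko [3] showed that networks with one hidden layer and a continuous sigmoidal activation approximate every continuous function on a compact set. Chui and Li [1] showed that integer weights and thresholds suffice. More generally, they allowed as weights all integer multiples of a set of vectors with a polynomial interpolation property. The purpose of this paper is to decide exactly which weights are needed.

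Several neighboring questions have complete answers. With all real parameters available, density holds if and only if the activation is not a polynomial (Leshno, Lin, Pinkus, and Schocken [6]). Ridge functions with arbitrary profiles and directions in $V$ have dense span if and only if no nonzero homogeneous polynomial vanishes on $V$ (Vostrecov and Kreines [11]; Lin and Pinkus [8]). Restricted weights are treated by Ito [5], by Pinkus [10, Section 3], and by Ismailov and Savas [4]. Those results use a continuum of thresholds or of dilations, or special properties of the activation. For constructions with integer weights see Costarelli [2], and for discrete translates of particular functions see Liehr [7].

To our knowledge, no necessary and sufficient condition has been given in the setting of [1], where both parameter sets are discrete and the sigmoidal function is arbitrary. The condition of [8, 11] is not the answer. What matters is whether the directions of the weights approach an algebraic cone, and how fast they do so in terms of the lengths of the weights.

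Section 2 states the results and proves an estimate in one variable. Section 3 constructs the annihilating functions that give necessity. Section 4 proves sufficiency in a stronger form and completes the argument. The passage to several variables through powers of linear forms follows [1, 8, 11]. The first construction in Section 3 uses classical Riesz products [12, Chapter V] and successive oscillating corrections in the spirit of Nash [9].

## 2. Approximation by Translates of a Sigmoidal Function

Throughout, *sigmoidal* means continuous on $\mathbb R$, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. An example is the ramp $\sigma_0(t)=t_+-(t-1)_+$. We write $H$ for the indicator of $[0,\infty)$. For $V\subset\mathbb R^s$ and $B\subset\mathbb R$, put
$$S(\sigma;V,B)=\operatorname{span}\{x\mapsto\sigma(v\cdot x+b):v\in V,\ b\in B\},\qquad S(\sigma;V)=S(\sigma;V,\mathbb Z).$$

A *form* is a real homogeneous polynomial that is not identically zero. For $v\ne0$ let $\hat v=v/|v|$. The set of *directions at infinity*, $V_\infty$, consists of all limits of sequences $\hat v_n$ with $v_n\in V$ and $|v_n|\to\infty$. We call $V$ *locally finite* if its bounded subsets are finite.

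A *gauge* is a nonincreasing function $\rho:[0,\infty)\to(0,1]$ that tends to $0$ and satisfies $\rho(t)\le C\rho(2t)$. Examples are $(1+t)^{-a}$ and $(\log(e+t))^{-a}$ with $a>0$. We set $\|h\|_\rho=\sup_t|h(t)|/\rho(|t|)$.

**Definition.** A set $V$ is *$\rho$-thin* if some form $P$ satisfies $P(\hat v)=O(\rho(|v|))$ as $|v|\to\infty$ in $V$. Bounded sets count as $\rho$-thin.

**Theorem 2.1.** *Let $V\subset\mathbb R^s$ be locally finite, and let $K\subset\mathbb R^s$ be compact with nonempty interior.*

(i) *$S(\sigma;V)$ is dense in $C(K)$ for every sigmoidal $\sigma$ if and only if no form vanishes on $V_\infty$.*

(ii) *Let $\rho$ be a gauge. Then $S(\sigma;V)$ is dense in $C(K)$ for every sigmoidal $\sigma$ with $\|\sigma-H\|_\rho<\infty$ if and only if $V$ is not $\rho$-thin.*

For monotone activations, the rate at which $\sigma$ approaches its limits plays no role, and the ramp is the worst case.

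**Theorem 2.2.** *Let $V\subset\mathbb Z^s$, let $K$ be as above, and let $j\ge1$ be an integer. The following are equivalent.*

(a) *No form $P$ satisfies $P(\hat v)=O(1/|v|)$ on $V\setminus\{0\}$.*

(b) *$S(\sigma;V)$ is dense in $C(K)$ for every sigmoidal $\sigma$ of bounded variation.*

(c) *$S(\sigma_0;V)$ is dense in $C(K)$.*

(d) *$S(t_+^j;V)$ is dense in $C(K)$.*

We need three facts about gauges. First, $\rho$-thinness and $\rho^\gamma$-thinness are equivalent for every $\gamma>0$, since powers of forms are forms. Second, the doubling condition gives $\rho(t)\le C(T/t)^a\rho(T)$ for some $a>0$ and all $0<t\le T$. After replacing $\rho$ by $\rho^\gamma$ with a small $\gamma\in(0,1]$, we therefore have
$$\rho(t)\le C(T/t)^{1/2}\rho(T),\qquad 0<t\le T.\tag{2.1}$$
Third, every bounded function $\omega\ge0$ on $[0,\infty)$ that tends to $0$ is $O(\rho)$ for some gauge. Indeed, if $0<\sup\omega\le1$, we may take
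$$\rho(t)=\sup_{u\ge0}\ \omega(u)\min\Big(1,\frac{1+u}{1+t}\Big).\tag{2.2}$$

The following estimate uses a single dilation $r$.

**Lemma 2.1.** *Let $\rho$ be a gauge satisfying* (2.1). *Let $\sigma=\beta+h$ be sigmoidal, where $\beta$ has bounded variation on $\mathbb R$ and $\|h\|_\rho<\infty$; neither summand need be continuous. Suppose that $\operatorname{dist}(t,B)=O(|t|\rho(|t|))$ as $|t|\to\infty$. Then for every $L>0$ and every polynomial $g$,*
$$\operatorname{dist}_{C[-L,L]}\big(g,\ S(\sigma;\{r\},B)\big)=O(\rho(r)),\qquad r\to\infty.$$

*Proof.* Constants will not depend on $r$. Let $\nu$ be the finite signed measure with $\beta(t)=\nu((-\infty,t])$ off a countable set. It has total mass $1$. Let $\nu_r$ be its image under $t\mapsto t/r$. For compactly supported Lipschitz $u$, Fubini's theorem gives
$$(\nu_r*u)(x)=\int\beta(r(x-y))\,u'(y)\,dy.\tag{2.3}$$

We first choose $u$ so that (2.3) is close to $g$. Let $\kappa_r$ be the uniform probability density on $[0,r^{-1/2}]$, and put $m_r=\kappa_r-\kappa_r*\nu_r$. Then
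$$\|m_r\|_1\le2\int\min(1,|t|r^{-1/2})\,d|\nu|(t)\longrightarrow0.$$
Let $X$ be the Banach space of Lipschitz functions vanishing outside $[-L-1,L+1]$, and fix $\chi\in X$ equal to $1$ on $[-L,L]$. The operator $u\mapsto\chi\,(m_r*u)$ on $X$ has norm tending to $0$. For large $r$, the equation $u=\chi g+\chi\,(m_r*u)$ thus has a solution with $\|u\|_X\le C$.

Put $w=u-\kappa_r*u$, so that $\|w\|_\infty\le Cr^{-1/2}$. On $[-L,L]$ we have $g-\nu_r*u=w-\nu_r*w$. Hence, by (2.1),
$$|g-\nu_r*u|\le Cr^{-1/2}\le C'\rho(r)\quad\text{on }[-L,L].\tag{2.4}$$

We now discretize. By (2.1) and the hypothesis on $B$, each point of $[-L-3,L+3]$ is at distance less than $\eta=C_1\rho(r)$ from $-B/r$. Assume $\eta<1/3$, and let $J$ be the least integer with $3J\eta\ge L+2$. For $|i|\le J$ choose $y_i\in-B/r$ within $\eta$ of $3i\eta$. Consecutive points are between $\eta$ and $5\eta$ apart, and $[y_{-J},y_J]$ contains the support of $u$. The function
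$$A(x)=\sum_{i=-J+1}^{J}\big(u(y_i)-u(y_{i-1})\big)\,\sigma(r(x-y_i))$$
belongs to $S(\sigma;\{r\},B)$. The contribution of $\beta$ to $A$ differs from (2.3) by at most $5\eta\|u'\|_\infty\operatorname{Var}\beta$. For $|x|\le L$, the contribution of $h$ is at most
$$C\eta\sum_i\rho(r|x-y_i|)\le C'\Big(\eta+\int_0^{2L+4}\rho(ry)\,dy\Big)\le C''\rho(r),$$
by the separation of the $y_i$ and (2.1). Together with (2.4), this proves the lemma. ∎

## 3. Obstructions to Approximation by Ridge Functions

In this section $s\ge2$. For a unit vector $\theta$, let $Rg(\theta,p)$ be the integral of $g$ over the hyperplane $\theta\cdot x=p$. Tangential derivatives of a compactly supported function integrate to zero. So for a form $P$ of degree $d$ and $g\in C_c^d(\mathbb R^s)$,
$$R(P(D)g)(\theta,p)=P(\theta)\,R(\partial_\theta^dg)(\theta,p)=P(\theta)\,\partial_p^dRg(\theta,p),\tag{3.1}$$
where $D=(\partial_1,\dots,\partial_s)$.

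**Proposition 3.1.** *Let $V$ be locally finite and $\rho$-thin, let $\Omega$ be an open ball, and let $\sigma_*$ be a sigmoidal function equal to $H$ outside a bounded interval. There are sigmoidal functions $\sigma$, with $\|\sigma-\sigma_*\|_\rho$ arbitrarily small, for which some nonzero $f\in L^1(\Omega)$ annihilates $S(\sigma;V)$.*

The proof depends on two lemmas, for which we fix notation. All annihilating functions will have integral zero, so we may assume $0\notin V$. Squaring the form in the definition of thinness and multiplying by $|x|^2$, we obtain a form $P$ of positive even degree $d$ with
$$P(\hat v)/\rho(|v|)\to0\qquad(v\in V,\ |v|\to\infty).\tag{3.2}$$
Let $\mathcal F=\{P(D)g:g\in C_c^\infty(\Omega)\}$, and define
$$I_{v,k}(\sigma,f)=\int\sigma(v\cdot x+k)f(x)\,dx,\qquad E_v(\sigma,f)=\sup_{k\in\mathbb Z}\frac{|I_{v,k}(\sigma,f)|}{\rho(|v|+|k|)},\qquad E=\sup_{v\in V}E_v.$$
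Fix $L\ge1$ with $|x|\le L$ on $\Omega$. For $f=P(D)g\in\mathcal F$ we have
$$E_v(\sigma,f)\le C\,(1+\|\sigma-H\|_\rho)\,\frac{|P(\hat v)|}{\rho(|v|)}\,\sup_p\big|R(\partial_{\hat v}^dg)(\hat v,p)\big|.\tag{3.3}$$

To see this, write $I_{v,k}=\int_{-L}^L\sigma(|v|p+k)\,Rf(\hat v,p)\,dp$ and use (3.1). If $|k|\le2L|v|$, bound $\sigma$ by its supremum and note that $\rho(|v|+|k|)\ge c\rho(|v|)$. If $|k|>2L|v|$, then $|v|p+k$ has constant sign and modulus at least $(|v|+|k|)/3$. Since $\int f=0$, we may then replace $\sigma$ by $\sigma-H$, which is bounded there by $C\|\sigma-H\|_\rho\,\rho(|v|+|k|)$. As $\rho\le1$, (3.3) follows in both cases.

**Lemma 3.1.** *Let $\psi\in C_c^\infty(\Omega)$ and $P(\xi)\ne0$, and put*
$$W_{N,\xi}=P(D)\left[\frac{\psi(x)\cos(2\pi N\xi\cdot x)}{P(2\pi iN\xi)}\right]\in\mathcal F.$$
*Then $W_{N,\xi}=\psi\cos(2\pi N\xi\cdot x)+O(1/N)$ uniformly. Only finitely many $v\in V$ are parallel to $\xi$, and all the others satisfy*
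$$E_v(\sigma,W_{N,\xi})\le C(1+\|\sigma-H\|_\rho)/N,$$
*with $C$ independent of $v$, $\sigma$, and $N\ge1$.*

*Proof.* The denominator is real because $d$ is even, and the first assertion follows from Leibniz's rule.

By (3.2) and local finiteness, no sequence of distinct elements of $V$ has directions tending to $\pm\hat\xi$. This gives the finiteness. It also shows that for the remaining $v$, the component $\xi'$ of $\xi$ orthogonal to $v$ satisfies $|\xi'|\ge c>0$.

If $g$ is the function in brackets, then $\partial_{\hat v}^dg=\sum_\pm a_\pm(x)e^{\pm2\pi iN\xi\cdot x}$, where $a_\pm\in C_c^\infty(\Omega)$ are bounded in $C^1$ uniformly in $v$ and $N$. One integration by parts along $\xi'$ gives $|R(\partial_{\hat v}^dg)(\hat v,p)|\le C/N$. Now apply (3.2) and (3.3). ∎

The next lemma removes almost all of the error by changing the activation and the annihilating function together. Put $C_0=2\sup_{u\ge0}\rho(u)/\rho(Lu+1)$, which is finite.

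**Lemma 3.2.** *Let $\sigma$ be sigmoidal and equal to $H$ outside a bounded interval. Let $f\in\mathcal F$ and $\delta>0$ satisfy $E(\sigma,f)\le\delta^2$. For every $\varepsilon>0$ there are $h\in C_c(\mathbb R)$ and $\tilde f\in\mathcal F$ with*
$$\|h\|_\rho\le C_0\delta,\qquad\|\tilde f\|_1\le3\delta,\qquad E(\sigma+h,f+\tilde f)\le\varepsilon.$$

*Proof.* By (3.2) and (3.3), there is a finite set $F=\{v_1,\dots,v_n\}\subset V$, with every $P(v_j)\ne0$, such that
$$E_v(\sigma+h,f)\le\varepsilon/2\quad\text{whenever } v\notin F,\ h\in C_c(\mathbb R),\ \|h\|_\rho\le C_0\delta.\tag{3.4}$$
If $F$ is empty, take $h=0$ and $\tilde f=0$.

Otherwise choose positive integers $m_1,\dots,m_n$ successively, so large that the $3^n$ vectors $\sum_je_jm_jv_j$, $e_j\in\{0,\pm1\}$, are distinct and $P$ vanishes at none of the nonzero ones. This is possible because $m^{-d}P(\pm mv_j+w)\to P(v_j)$ for each fixed $w$. Let $\Xi$ be the set of these nonzero vectors. The Riesz product
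$$\Pi(x)=\prod_{j=1}^n\big(1+\cos(2\pi m_jv_j\cdot x)\big)=1+\sum_{\xi\in\Xi}c_\xi\cos(2\pi\xi\cdot x)$$
is nonnegative, with $c_\xi=c_{-\xi}$ and $c_{\pm m_jv_j}=1/2$. Let $G\supset F$ be the set of $v\in V$ parallel to an element of $\Xi$. It is finite by Lemma 3.1.

Choose $x_0\in\Omega$ so that the numbers $v\cdot x_0$, $v\in G$, are distinct modulo $1$. This excludes only countably many hyperplanes. Put $t_{v,k}=v\cdot x_0+k$. Choose $\eta\in(0,1/2)$ so that the intervals $[t_{v,k}-\eta,t_{v,k}+\eta]$, for $v\in G$ and $k\in\mathbb Z$, are disjoint.

Let $\chi:\mathbb R\to[0,1]$ be continuous, supported in $[-\eta,\eta]$, and equal to $1$ on $[-\eta/2,\eta/2]$. Let $\psi\in C_c^\infty(\Omega)$ be nonnegative, with integral $1$ and with $|v\cdot(x-x_0)|\le\eta/2$ on its support for all $v\in G$. For positive integers $N$, set
$$h_N(t)=-\frac2\delta\sum_{j=1}^n\sum_{k\in\mathbb Z}I_{v_j,k}(\sigma,f)\,\chi(t-t_{v_j,k})\cos(2\pi Nm_jt),\qquad f_N=\delta\sum_{\xi\in\Xi}c_\xi W_{N,\xi}.$$

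Since $\int f=0$ and $\sigma$ is constant near each of $\pm\infty$, the sum defining $h_N$ is finite. Its terms have disjoint supports, and $|t|\le L(|v_j|+|k|)+1$ on the support of the term $(j,k)$. Hence $\|h_N\|_\rho\le C_0\delta$. By Lemma 3.1,
$$f_N(x)=\delta\,\psi(x)\big(\Pi(Nx)-1\big)+O(1/N).\tag{3.5}$$
As $\Pi\ge0$ and $\int\psi(x)\Pi(Nx)\,dx\to1$, we have $\|f_N\|_1\le3\delta$ for large $N$.

For $v\notin G$, (3.4) and Lemma 3.1 give
$$E_v(\sigma+h_N,f+f_N)\le\varepsilon/2+O(1/N),$$
uniformly in $v$.

For $v\in G$, the number $I_{v,k}(\sigma+h_N,f+f_N)$ vanishes outside a finite set of $k$ that does not depend on $N$. It therefore suffices to consider a fixed pair $(v,k)$. The Riemann–Lebesgue lemma gives $I_{v,k}(\sigma,f_N)\to0$ and $I_{v,k}(h_N,f)\to0$.

If $v\in G\setminus F$, then $h_N(v\cdot x+k)=0$ on the support of $\psi$, which contains that of $f_N$. So $I_{v,k}(\sigma+h_N,f+f_N)\to I_{v,k}(\sigma,f)$, and (3.4) with $h=0$ bounds the limit.

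If $v=v_j$, then, because $Nm_jk$ is an integer, on the support of $\psi$ we have
$$h_N(v_j\cdot x+k)=-\frac2\delta\,I_{v_j,k}(\sigma,f)\cos(2\pi Nm_jv_j\cdot x).$$
By (3.5), $\int\cos(2\pi Nm_jv_j\cdot x)f_N(x)\,dx\to\delta/2$. Thus $I_{v_j,k}(h_N,f_N)\to-I_{v_j,k}(\sigma,f)$, and so $I_{v_j,k}(\sigma+h_N,f+f_N)\to0$.

The lemma follows with $h=h_N$ and $\tilde f=f_N$ for large $N$. ∎

*Proof of Proposition 3.1.* Since $V$ is countable and $s\ge2$, some $\xi$ with $P(\xi)\neq0$ is parallel to no element of $V$. Apply Lemma 3.1 with $\psi\ge0$ of integral $1$. Then $\|W_{N,\xi}\|_1\to2/\pi$ and $E(\sigma_*,W_{N,\xi})\to0$. So for any $\delta\in(0,1/12)$ there is $f_*\in\mathcal F$ with $\|f_*\|_1\ge1/2$ and $E(\sigma_*,f_*)\le\delta^2$.

Starting from $(\sigma_*,f_*)$, apply Lemma 3.2 repeatedly, using $\delta_n=2^{-n}\delta$ and $\varepsilon=\delta_{n+1}^2$ at step $n\ge0$. The activations converge uniformly to a sigmoidal $\sigma$ with $\|\sigma-\sigma_*\|_\rho\le2C_0\delta$. The functions in $\mathcal F$ converge in $L^1$ to some $f$ with $\int f=0$ and $\|f-f_*\|_1\le6\delta<1/2$. Hence $f\ne0$, and $I_{v,k}(\sigma,f)=0$ for all $v$ and $k$. ∎

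For Theorem 2.2 the activation is fixed, so only the annihilating function can be adjusted.

**Proposition 3.2.** *Let $V\subset\mathbb Z^s\setminus\{0\}$, and suppose that $P(\hat v)=O(1/|v|)$ on $V$ for some form $P$. For every open ball $\Omega$ and every integer $q\ge0$, there is a nonzero $f\in C_c^q(\Omega)$ whose integral over each hyperplane $v\cdot x+k=0$, $v\in V$, $k\in\mathbb Z$, is zero.*

*Proof.* We may assume that $P$ has degree $d\ge1$ and that $|P(\hat v)|\le1/(2|v|)$ on $V$. Fix an open cube $Q$ with rational vertices and closure in $\Omega$. Let $\mathcal H$ be the set of those hyperplanes in the statement that meet $Q$ and have $P(v)\ne0$.

For each $\Gamma\in\mathcal H$ fix a defining vector $v_\Gamma\in V$, and put $\theta_\Gamma=\hat v_\Gamma$ and $\tau_\Gamma=|P(\theta_\Gamma)|\in(0,1/2]$. Then $|v_\Gamma|\le1/\tau_\Gamma$, and the corresponding $k$ is $O(|v_\Gamma|)$. Therefore
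$$\#\{\Gamma\in\mathcal H:\tau_\Gamma\ge\tau\}\le C\tau^{-s-1},\qquad\sum_{\Gamma}\tau_\Gamma^a<\infty\quad(a>s+1).\tag{3.6}$$

*Choice of balls.* We claim that for every sufficiently small $c>0$, each $\Gamma\in\mathcal H$ contains the center of a closed ball $B_\Gamma\subset Q$ of radius $r_\Gamma=c\tau_\Gamma^{2s+6}$ such that
$$B_\Gamma\cap\Gamma'=\emptyset\quad\text{whenever }\Gamma'\ne\Gamma\text{ and }\tau_{\Gamma'}\ge\tau_\Gamma^2.\tag{3.7}$$
Drop the subscript $\Gamma$, let $\ell(x)=v\cdot x+k$ define $\Gamma$, and let $z$ be the center of $Q$. Since $\ell$ takes both signs on $Q$, some vertex $a$ has $\ell(a)\ne0$ and $\ell(a)\ell(z)\le0$. By rationality, $|\ell(a)|$ has a positive lower bound depending only on $Q$. Hence $\Gamma$ contains a point $a+\lambda(z-a)$ with $c'\tau\le\lambda\le1$. By convexity, $Q$ contains the ball of radius $2c_1\tau$ about that point, where $c_1>0$ depends only on $Q$. Let $\Delta$ be the concentric $(s-1)$-dimensional ball in $\Gamma$ of radius $c_1\tau$.

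Consider a hyperplane $\Gamma'$ as in (3.7), with defining vector $v'$. We have $|v||v'|\le\tau^{-3}$. If $\Gamma'$ is parallel to $\Gamma$, integrality shows that their distance is at least $1/(|v||v'|)\ge\tau^3>r$. Otherwise $|v|^2|v'|^2-(v\cdot v')^2\ge1$, so the sine of their angle is at least $\tau^3$. The points of $\Gamma$ within $r$ of $\Gamma'$ then form a slab of width at most $2r\tau^{-3}$, which covers a fraction at most $Cr\tau^{-4}$ of $\Delta$.

By (3.6) there are at most $C\tau^{-2s-2}$ such slabs. Together they cover a fraction at most $Cc$ of $\Delta$. For small $c$ an uncovered point exists, and it serves as the center. This proves the claim.

By (3.6), we can also take $c$ so small that the total volume of the balls is less than that of $Q$. Fix $x_*\in Q$ outside all of them.

*Correcting functions.* Fix an integer $n>(2s+7)(s+q)+2s+3$. From now on constants may depend on $n$. Put $\Lambda_\Gamma(g)=\int_\Gamma\partial_{\theta_\Gamma}^{dn}g$. By (3.1),
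$$\int_\Gamma P(D)^ng=P(\theta_\Gamma)^n\Lambda_\Gamma(g).\tag{3.8}$$
Choose a smooth $\varphi$, supported in the unit ball, with $\int\partial_1^{dn}\varphi(0,y')\,dy'=1$. For a given $\Gamma$, take orthonormal coordinates $(z_1,z')$ with origin at the center of $B_\Gamma$ and first axis $\theta_\Gamma$. Define
$$g_\Gamma=r^{1-s}(r\tau)^{dn}\varphi(y),\qquad y=\Big(\frac{z_1}{r\tau},\frac{z'}r\Big).$$
This function is supported in $B_\Gamma$, and its derivatives of order $dn$ are $O(r^{1-s})$. Consequently
$$\Lambda_\Gamma(g_\Gamma)=1,\qquad|\Lambda_{\Gamma'}(g_\Gamma)|\le C\quad\text{for all }\Gamma,\Gamma'.\tag{3.9}$$

In the coordinates $z$, the operator $P(D)$ has uniformly bounded coefficients, and the coefficient of $\partial_{z_1}^d$ is $\pm\tau$. Every other monomial contains a derivative in $z'$. In the coordinates $y$, therefore, $P(D)$ equals $\tau(r\tau)^{-d}$ times an operator with uniformly bounded constant coefficients. It follows that
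$$\|P(D)^ng_\Gamma\|_{C^q}\le Cr^{1-s}(r\tau)^{-q}\tau^n\le C'\tau_\Gamma^{\,n-(2s+7)(s+q)}.\tag{3.10}$$

*Summation.* Choose $g_0\in C_c^\infty(Q)$ with $P(D)^ng_0(x_*)\ne0$. Define, in order of decreasing $\tau_\Gamma$,
$$b_\Gamma=-\Lambda_\Gamma(g_0)-\sum_{\Gamma':\,\tau_{\Gamma'}^2>\tau_\Gamma}b_{\Gamma'}\Lambda_\Gamma(g_{\Gamma'}).\tag{3.11}$$
The sum is finite and involves only $\tau_{\Gamma'}>\tau_\Gamma$, so the recursion is well defined.

We claim that $|b_\Gamma|\le M\tau_\Gamma^{-s-2}$ for some $M\ge1$. If this holds for the earlier coefficients, then (3.6) and (3.9) give
$$|b_\Gamma|\le C+CM\tau_\Gamma^{-(s+1)/2}\tau_\Gamma^{-(s+2)/2}\le2CM\tau_\Gamma^{-s-3/2}.$$
This closes the induction once $\tau_\Gamma$ is below a constant independent of $M$. We choose $M$ to cover the finitely many other hyperplanes.

By (3.6), (3.10), and the choice of $n$, the series
$$f=P(D)^ng_0+\sum_{\Gamma\in\mathcal H}b_\Gamma P(D)^ng_\Gamma$$
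converges in $C^q$. Its sum is supported in $\overline Q$, and $f(x_*)\ne0$. For $\Gamma\in\mathcal H$, formulas (3.7)–(3.9) and (3.11) give $\int_\Gamma f=0$. Each remaining hyperplane either misses $Q$ or has $P(v)=0$. In both cases every term of the series integrates to zero over it. ∎

## 4. Neural Networks with Prescribed Weights

We prove sufficiency for arbitrary sets of weights and for sparse sets of thresholds.

**Theorem 4.1.** *Let $\rho$ be a gauge, and suppose that $V\subset\mathbb R^s$ is not $\rho$-thin. Let $\sigma=\beta+h$ be sigmoidal, with $\beta$ of bounded variation and $\|h\|_\rho<\infty$. If $\operatorname{dist}(t,B)=O(|t|\rho(|t|))$ as $|t|\to\infty$, then $S(\sigma;V,B)$ is dense in $C(K)$ for every compact $K\subset\mathbb R^s$.*

*Proof.* Replacing $\rho$ by a small power preserves the hypotheses, so we may assume (2.1). Fix $d\ge0$, and let $\mathcal P_d$ be the space of homogeneous polynomials of degree $d$. Apply Lemma 2.1 with $g(t)=t^d$ and $r=|v|$, and substitute $t=\hat v\cdot x$. We obtain $r_0$ and $C$ such that every member of
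$$A=\{\pm\rho(|v|)^{-1}(\hat v\cdot x)^d:v\in V,\ |v|\ge r_0\}\subset\mathcal P_d$$
is within distance $C$ of $S(\sigma;V,B)$ in $C(K)$. The same is then true of the convex hull of $A$.

This convex hull is all of $\mathcal P_d$. Otherwise, since $\mathcal P_d$ is finite dimensional and $A=-A$, some nonzero linear functional $\lambda$ would be bounded on $A$. The polynomial $P(y)=\lambda\big(x\mapsto(y\cdot x)^d\big)$ would be a form, because its coefficients are nonzero multiples of the values of $\lambda$ on the monomials. It would satisfy $P(\hat v)=O(\rho(|v|))$, contrary to the hypothesis.

Thus every multiple of every $p\in\mathcal P_d$ is within $C$ of the linear space $S(\sigma;V,B)$. So $p$ lies in its closure, and the Weierstrass theorem completes the proof. ∎

*Proof of Theorem 2.1.* In (ii), sufficiency is Theorem 4.1 with $\beta=H$ and $B=\mathbb Z$; the hypothesis on $B$ holds after the harmless reduction to (2.1). For $s\ge2$, necessity is Proposition 3.1 with $\Omega\subset K$. For $s=1$, a locally finite $\rho$-thin set is finite, and $S(\sigma_0;V)$ is then finite dimensional on $K$.

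By compactness of the sphere, a form $P$ vanishes on $V_\infty$ exactly when $P(\hat v)\to0$ as $|v|\to\infty$ in $V$. By (2.2), such a form exists exactly when $V$ is $\rho$-thin for some gauge. Also by (2.2), every sigmoidal $\sigma$ has $\|\sigma-H\|_\rho<\infty$ for some gauge. Hence (i) follows from (ii). ∎

*Proof of Theorem 2.2.* Theorem 4.1 with $h=0$ and $\rho(t)=1/(1+t)$ shows that (a) implies (b). Clearly (b) implies (c). It also implies (d), because the $j$th backward difference of $t_+^j/j!$ with unit step is the primitive of a cardinal B-spline, and hence a monotone sigmoidal function. Since $S(\sigma_0;V)\subset S(t_+;V)$, it remains to show that (d) fails for every $j$ when (a) fails.

For $s=1$, the set $V$ is then finite and the span is finite dimensional on $K$. For $s\ge2$, take $f$ from Proposition 3.2, applied to $V\setminus\{0\}$ with $\Omega\subset K$ and $q=j+1$. The function $\partial_1^{j+1}f$ is nonzero, since $f$ is nonzero with compact support, and it annihilates constants. For $v\in V\setminus\{0\}$, (3.1) and integration by parts give
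$$\int(v\cdot x+k)_+^j\,\partial_1^{j+1}f(x)\,dx=(-1)^{j+1}j!\,|v|^j\,\hat v_1^{\,j+1}\,Rf\big(\hat v,-k/|v|\big)=0.$$
Thus $S(t_+^j;V)$ is not dense in $C(K)$, or even in $L^1(K)$. ∎

The thresholds in Theorem 2.1(i) also admit an exact description.

**Corollary 4.1.** *For a nonempty set $B\subset\mathbb R$, the following are equivalent.*

(a) *$\operatorname{dist}(t,B)=o(|t|)$ as $|t|\to\infty$.*

(b) *$S(\sigma;V,B)$ is dense in $C(K)$ for every sigmoidal $\sigma$, every compact $K$, and every $V\subset\mathbb R^s$ such that no form vanishes on $V_\infty$.*

*Proof.* If (a) holds, use (2.2) to choose one gauge that dominates, up to a constant, both $|\sigma(t)-H(t)|$ and $\operatorname{dist}(t,B)/(1+|t|)$. Then apply Theorem 4.1.

If (a) fails, there are $c\in(0,1]$ and numbers $t_n$ of one sign with $|t_n|\to\infty$ and $\operatorname{dist}(t_n,B)\ge c|t_n|\ge3$. With $e_1=(1,0,\dots,0)$, put
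$$V=\bigcup_n\{v\in\mathbb Z^s:|v+t_ne_1|\le c|t_n|/4\},\qquad K=\{x:|x-e_1|\le c/4\}.$$
The set $V_\infty$ has interior points in the sphere, so no form vanishes on it. For $v$ in the $n$th set and $x\in K$, we have $|v\cdot x+t_n|\le9c|t_n|/16$. Hence $|v\cdot x+b|>1$ for all $b\in B$, and every element of $S(\sigma_0;V,B)$ is constant on $K$. ∎

The choice $V=\mathbb Z^s$, $B=\mathbb Z$ recovers the main theorem of [1]. Much smaller sets serve equally well. For instance, all entries of the weights may be powers of $2$ while all thresholds are of the form $\pm n^2$. In this case $V_\infty$ contains the direction of every weight, and no form vanishes on a product of infinite sets.

The criteria are distinct, and they cannot be read off from the set of directions. With $m,n$ ranging over the positive integers, the sets
$$V_1=\{(1,n)\},\qquad V_2=\{2^n(1,n)\},\qquad V_3=\{m(1,n)\}$$
have the same directions, and each satisfies the ridge function criterion of [8, 11]. With integer thresholds they behave differently.

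- For $V_1$, density fails for the ramp and for the ReLU, as the form $P(x)=x_1$ shows.
- For $V_2$, every form $P$ of degree $d$ has $|P(\hat v)|\ge cn^{-d}$ for large $n$. Density therefore holds for the ReLU and for every monotone sigmoidal function. Since $\hat v_1=O(1/\log|v|)$, it fails for some sigmoidal $\sigma$ with $\sigma(t)-H(t)=O(1/\log|t|)$.
- For $V_3$, density holds for every sigmoidal function.

The set $V_1$ satisfies the interpolation hypothesis of [1, Theorem 4.1]. So the integer dilation, which appears in the abstract of [1] and in the proof of that theorem but not in its displayed span, cannot be omitted.

Two questions are left open. Our proofs of necessity use local finiteness, so for other sets $V$ we have only the sufficient condition of Theorem 4.1. Also, apart from the ramp and the powers $t_+^j$, the results characterize density for classes of activations, and they do not determine the admissible sets of weights for each individual $\sigma$.
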